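\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Learning Wasserstein $k$-Means at the Cube-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
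Wasserstein $k$-means is a standard way of clustering data whose items are probability distributions.
Its statistical theory is much less developed than that of Euclidean $k$-means, for which the optimal excess risk decays as $n^{-1/2}$.
For distributions on $\R^d$, existing guarantees are asymptotic, require additional structure, or have an exponent that vanishes as $d$ grows.
In this work, we determine the minimax excess risk up to an arbitrarily small power of $n$, assuming only that the distributions live in the unit ball.
We prove that {\it (i)} an explicit estimator has excess risk $O((kd\ln(k+1)/n)^{1/3})$, {\it (ii)} for $k\ge2$, $n\ge kd$ and $d\ge700/\varepsilon$, every estimator has worst-case excess risk $\Omega_\varepsilon(n^{-\varepsilon}(kd/n)^{1/3})$, and {\it (iii)} in a fixed large dimension, the optimal exponent is $1/3+\Theta(1/d)$.
Clustering distributions therefore escapes the curse of dimensionality, but the parametric rate is lost as soon as there are two clusters.
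\end{abstract}

\section{Introduction}

Summarising a population by a few representatives is a basic task of unsupervised learning.
When the data are images, documents or groups of measurements, each item is naturally a probability measure, and items are compared through the $2$-Wasserstein distance $W_2$.
A \emph{codebook} is then a tuple $h=(\nu_1,\dots,\nu_k)$ of measures, and its \emph{population risk} is
\[
R(h)=\E_{\mu\sim P}\Big[\min_{1\le j\le k}W_2^2(\nu_j,\mu)\Big],
\]
where $P$ is an unknown distribution over measures.
The learner observes $n$ independent draws from $P$ and seeks a codebook with a small \emph{excess risk} $R(h)-\inf R$.
For $k=1$, this is the barycentre problem of \cite{agueh}.
For $k\ge2$, it is known as Wasserstein $k$-means \cite{ye,ho,delbarrio,zhuang}.

For points in a Hilbert ball, the optimal excess risk is of order $n^{-1/2}$, whatever the dimension \cite{bll,bdl}.
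The Wasserstein space is curved, and much less is known there.
Consistency holds in great generality \cite{delbarrio,jaffe}, and well-separated clusters of Gaussian measures can be recovered exactly \cite{zhuang}.
The available finite-sample tools have one of two limitations.
{\it (i)} Covering arguments apply to arbitrary measures, but lead to rates such as $n^{-1/d}$ \cite{ahidar}.
{\it (ii)} Faster rates concern a single centre.
They rely on smooth transport maps \cite{legouic}, regular densities \cite{carlier}, a bounded number of atoms \cite{izzo,braverman}, or the convexity of the objective \cite{dvinskikh}, which fails for $k\ge2$.

To our knowledge, it was therefore open whether Wasserstein $k$-means can be learned from a number of measures polynomial in $d$, and whether it is any harder than its Euclidean counterpart.

\textbf{Contributions.} We answer both questions.
\begin{enumerate}[label={\it (\roman*)}]
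\item We construct an estimator whose excess risk is $O((kd\ln(k+1)/n)^{1/3})$, in expectation and with high probability (Theorem~\ref{th:upper}).
No assumption is made on densities, support sizes, cluster separation or uniqueness of the optimum.
\item We prove that the exponent $1/3$ is optimal for every $k\ge2$, and that the dependence on $k$ and $d$ is optimal up to a factor $n^{\varepsilon}$ (Theorem~\ref{th:lower}).
This bound applies to all estimators.
\item We show that a loss of the form $n^{-\Theta(1/d)}$ in the lower bound is unavoidable, by improving the upper bound in fixed dimension (Theorem~\ref{th:fixed}).
\end{enumerate}

\textbf{Outline.}
Section~\ref{sec:framework} fixes the notation and recalls our tools.
Section~\ref{sec:results} states and discusses the bounds, and Section~\ref{sec:algo} describes the estimator.
The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

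\section{Our framework}\label{sec:framework}

\textbf{Framework.}
Let $\mathbb{B}$ be the closed unit ball of $\R^d$ and $\Mcal$ the set of probability measures on $\mathbb{B}$.
We write
\[
\W(\nu,\mu)=W_2^2(\nu,\mu)=\min\big\{\E\|X-Y\|^2 : X\sim\nu,\ Y\sim\mu\big\}.
\]
On $\Mcal$, this quantity lies in $[0,4]$ and is convex in $\nu$ with respect to mixtures.
The loss of $h\in\Mcal^k$ is $\ell(h,\mu)=\min_j\W(\nu_j,\mu)$.
We write $Pg=\E_{\mu\sim P}\,g(\mu)$, so that $R(h)=P\ell(h,\cdot)$.
By compactness, $R$ has a minimiser $h^*=(\nu_1^*,\dots,\nu_k^*)$.

\textbf{Definitions.}
An estimator $\hat h$ maps independent draws $\mu_1,\dots,\mu_n\sim P$ to a codebook, possibly at random.
The \emph{minimax excess risk} is
\[
\Ecal(n,k,d)=\inf_{\hat h}\sup_P\ \E\big[R(\hat h)-R(h^*)\big].
\]
The letter $C$ denotes a universal constant, which may change between occurrences.

\textbf{Classical tools.} We use three known results.
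\begin{enumerate}[label=(T\arabic*)]
\item \emph{Kantorovich duality} \cite[Theorem 5.10]{villani}.
For $\nu,\mu\in\Mcal$, there is a $4$-Lipschitz \emph{potential} $f:\mathbb{B}\to\R$ with $f(0)=0$ such that $\W(\nu,\mu)-\W(\nu',\mu)\le\int f\,d(\nu-\nu')$ for all $\nu'\in\Mcal$.
These potentials form a compact-valued correspondence with closed graph, so we may fix a measurable choice.
\item \emph{Exponential weights} \cite[Theorem 2.2]{cbl}.
Consider $N$ experts whose losses lie, at each round, in an interval of length $r$.
With learning rate $\eta$, the regret after $\tau$ rounds is at most $\ln(N)/\eta+\eta r^2\tau/8$.
\item \emph{Normal approximation} \cite[Theorem 3.1]{cgs}.
Let $S$ be a sum of independent centred variables, each bounded by $a$ in absolute value, and let $S'$ be a centred Gaussian variable with the same variance.
Then $|\E\phi(S)-\E\phi(S')|\le3a$ for every $1$-Lipschitz $\phi$.
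\end{enumerate}

\section{Minimax rates for Wasserstein \texorpdfstring{$k$}{k}-means}\label{sec:results}

\subsection{Upper bounds for arbitrary populations}

Our first result concerns the estimator of Section~\ref{sec:algo}, which depends on neither $P$ nor the confidence level.

\begin{theorem}\label{th:upper}
For all $n,k,d\ge1$, all $P$ and all $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
R(\hat h)-R(h^*)\le C\left(1+\frac{\ln(1/\delta)}{kd}\right)\left(\frac{kd\ln(k+1)}{n}\right)^{1/3}.
\]
Consequently, $\Ecal(n,k,d)\le C\,(kd\ln(k+1)/n)^{1/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
When $d$ is fixed, a variant of the estimator does slightly better, as we show in Appendix~\ref{app:fixed}.

\begin{theorem}\label{th:fixed}
For $k\ge1$ and $d\ge3$, there is a constant $C_{k,d}$ such that, for all $n\ge2$,
\[
\Ecal(n,k,d)\le C_{k,d}\,(\ln n)^{C}\,n^{-\frac13-\frac{4}{9d+6}}.
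\]
\end{theorem}

\textbf{High-level ideas of the proofs.}
We approximate only one loss function, that of $h^*$.
Suppose that, for each of $T$ measures, an oracle reveals its optimal cluster and whether our current centre serves it worse than the optimal one.
Online learning on Kantorovich potentials then gives a codebook $h$ with $P(\ell(h,\cdot)-\ell(h^*,\cdot))_+\le C\sqrt{kd/T}$.
Since $h^*$ is optimal, the mean of the negative part is no larger, so the two losses are close in $L^1(P)$.
We dispense with the oracle by listing its $(k+1)^T$ possible answers.
The $L^1$ guarantee makes the differences between successive approximations small in variance, and this allows us to select from the lists by chaining.

\textbf{Comparison with the literature.}
Enumerating the labellings of a small sample is a classical device in clustering \cite{inaba} and in agnostic learning \cite{bps,hopkins}.
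Combined with a union bound, it would give $\sqrt{kd/T}+\sqrt{T\ln(k+1)/n}$ here, hence the exponent $1/4$.
The one-sided oracle is what allows us to reach $1/3$.
Our online learner is the chained forecaster of \cite{cggg}, specialised to Lipschitz losses, and chaining with variance terms is developed in \cite{audibert}.
Kantorovich duality is paired with supermartingales for non-negative losses, evaluated at predictable measures, in \cite{viallard}.

\subsection{A lower bound for two or more clusters}

\begin{theorem}\label{th:lower}
For every $\varepsilon\in(0,1]$, there is $c_\varepsilon>0$ such that, for all $d\ge700/\varepsilon$, $k\ge2$ and $n\ge kd$,
\[
\Ecal(n,k,d)\ge c_\varepsilon\,n^{-\varepsilon}\left(\frac{kd}{n}\right)^{1/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We have not optimised the constant $700$.

\textbf{High-level ideas of the proof.}
Take $k=2$ and ignore factors $n^{\varepsilon}$.
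We place $M$ sites, at each of which a centre can store $d$ bits.
For most of the population, all values of these bits, and all their mixtures, are equally good on average.
A pair of centres gains $M^{-1/2}$ by committing to definite and opposite values, since each measure picks the closer centre.
A remaining fraction $M^{-1/2}$ of the population consists of tests.
The transport cost to a test compares parities of the stored bits with one of $Md$ hidden symbols.
A learner that does not commit loses the gain, and a learner that commits fails a constant fraction of the unseen tests.
Most tests are unseen when $nM^{-1/2}\ll Md$, which gives the rate $M^{-1/2}\approx(d/n)^{1/3}$.

\textbf{Analysis of our bounds.}
Theorems~\ref{th:upper} and~\ref{th:lower} give $\Ecal(n,k,d)=(kd/n)^{1/3}\,n^{o(1)}$ whenever $d\to\infty$, $k\ge2$ and $n\ge kd$.
For fixed $k\ge2$ and $d\ge700$, the optimal exponent lies between $\frac13+\frac4{9d+6}$ and $\frac13+\frac{700}d$.

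\textbf{Role of $k$.}
For $k=1$, the risk is convex, and the usual online-to-batch conversion of Lemma~\ref{lem:online} gives $O(\sqrt{d/n})$, in line with \cite{dvinskikh}.
The slower rate thus appears exactly at $k=2$.

\textbf{Comparison with the literature.}
The lower bounds inherited from Euclidean quantisation decay as $n^{-1/2}$ \cite{bll}.
Our construction borrows several known devices.
Two-point measures with non-unique barycentres appear in \cite{carlier}, and convex losses that penalise codewords while sparing their averages appear in \cite{feldman}.
We store bits by additive secret sharing and use the local decoding of Reed--Muller codes \cite{yekhanin}.
Locally decodable codes are related to failures of uniform convergence in \cite{briet}, and parities are encoded in matching problems in \cite{bury}.

\section{Learning via chained lists}\label{sec:algo}

We now define the estimator.
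The first $\lfloor n/2\rfloor$ observations produce lists of codebooks.
The remaining $n'\ge n/2$ observations, whose empirical distribution is denoted by $\hat P$, select from them.

\textbf{Online algorithm.}
Let $J=\lceil\log_2n\rceil$ and $X_0=\{0\}$.
For $1\le l\le J$, let $X_l\subset\mathbb{B}$ be a $2^{-l}$-net with at most $(3\cdot2^l)^d$ points.
Attach each point of $X_l$ to a nearest point of $X_{l-1}$, and delete the nodes with no descendant in $X_J$.
Each node of this tree holds a probability measure.
A leaf holds its Dirac mass, and an internal node holds a mixture of the measures of its children, initially uniform.
The output is the measure $\nu$ held by the root.

On receiving $\mu$, the algorithm computes the potential $f$ of $(\nu,\mu)$ and charges each node the integral of $f$ against its measure.
Each node of level $l-1$ then updates its mixture by exponential weights with rate $\lambda\sqrt d/r_l$, where $r_l=2^{5-l}$ and $\lambda>0$ is a parameter.

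\textbf{Lists.}
Given $T$ and a word $a\in\{0,\dots,k\}^T$, run $k$ copies of the online algorithm with $\lambda=\sqrt{k/T}$.
At round $t$, feed $\mu_t$ to copy $a_t$, or to no copy if $a_t=0$.
Let $h^{(t)}=(\nu_{1,t},\dots,\nu_{k,t})$ be their outputs just before round $t$.
The list $\Hcal(T)$ contains the componentwise mixture $\frac1T\sum_th^{(t)}$ for every word $a$.

\textbf{Batch algorithm.}
Let $\rho=(kd\ln(k+1)/n)^{1/3}$. If $\rho>1/8$, return any codebook.
Otherwise, set $\rho_i=2^i\rho$, let $I$ be the first index with $\rho_I\ge1$, and define for $0\le i\le I$
\[
T_i=\lceil kd/\rho_i^2\rceil,\qquad\Hcal_i=\Hcal(T_i),\qquad\lambda_i=2^{-3i/2}/8.
\]
Note that $T_0\le2n\rho/\ln(k+1)\le n/2$.
For a chain $(h_0,\dots,h_I)\in\Hcal_0\times\dots\times\Hcal_I$, write $\Delta_i=\ell(h_i,\cdot)-\ell(h_{i+1},\cdot)$, with the convention $\ell(h_{I+1},\cdot)=0$.
The estimator $\hat h$ is the first element of a chain minimising
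\begin{equation}\label{eq:objective}
\hat P\ell(h_0,\cdot)+\sum_{i=0}^I\lambda_i\,\hat P\Delta_i^2.
\end{equation}

\section{Conclusion and Perspectives}

In high dimension, about $kd/\rho^3$ measures are necessary and sufficient to learn a Wasserstein codebook with $k\ge2$ centres and excess risk $\rho$, up to factors subpolynomial in the sample size.
Our bounds do not identify these factors, the constant in the exponent $1/3+\Theta(1/d)$, or the smallest dimension in which the parametric rate fails.
Our estimator also enumerates exponentially many codebooks, and the rates achievable under computational constraints remain to be understood.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:main}

\paragraph{Step 1: Bound the regret by duality.}

\begin{lemma}\label{lem:online}
For any inputs $\mu_1,\dots,\mu_\tau$ and any $\nu\in\Mcal$, the successive outputs $\nu_t$ of the online algorithm satisfy
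\[
\sum_{t=1}^\tau\big[\W(\nu_t,\mu_t)-\W(\nu,\mu_t)\big]\le C\sqrt d\Big(\frac1\lambda+\lambda\tau\Big)+\frac{4\tau}n.
\]
\end{lemma}

\begin{proof}
Let $f_t$ be the potential of round $t$.
The leaves below a node of level $l-1$ lie within distance $2^{2-l}$ of it.
The charges of its children thus lie in an interval of length $4\cdot2^{3-l}=r_l$.
By (T2), its cumulative charge exceeds that of any child by at most
\begin{equation}\label{eq:level}
r_l\sqrt d\Big(\frac{l+2}\lambda+\frac{\lambda\tau}8\Big).
\end{equation}
We sum this bound along the path from the root to a leaf.
Every $x\in\mathbb{B}$ is within $1/n$ of a leaf, so $\sum_t[\int f_t\,d\nu_t-f_t(x)]$ is at most the claimed bound.
It remains to integrate over $x\sim\nu$ and apply (T1).
\end{proof}

\paragraph{Step 2: Approximate the optimal loss in $L^1$.}

\begin{lemma}\label{lem:list}
For $T\le n/2$, there is $h^\circ\in\Hcal(T)$, determined by $P$ and $\mu_1,\dots,\mu_T$, such that, with probability at least $1-\delta$,
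\[
P\big|\ell(h^\circ,\cdot)-\ell(h^*,\cdot)\big|\le C\sqrt{\frac{kd}T}+\frac{16\ln(1/\delta)}T.
\]
\end{lemma}

\begin{proof}
Let $j(\mu)$ be the first index minimising $\W(\nu_j^*,\mu)$, and define
\[
g(h,\mu)=\big(\W(\nu_{j(\mu)},\mu)-\ell(h^*,\mu)\big)_+\in[0,4].
\]
This function is convex in $h$ and dominates $(\ell(h,\mu)-\ell(h^*,\mu))_+$.
Define a word recursively by $a_t=j(\mu_t)$ if $g(h^{(t)},\mu_t)>0$, and $a_t=0$ otherwise.
Let $h^\circ$ be the associated codebook.
Lemma~\ref{lem:online}, applied to each copy, gives
\[
\sum_{t=1}^Tg(h^{(t)},\mu_t)=\sum_{j=1}^k\sum_{t:a_t=j}\big[\W(\nu_{j,t},\mu_t)-\W(\nu_j^*,\mu_t)\big]\le C\sqrt{kdT}.
\]
The codebook $h^{(t)}$ depends only on $\mu_1,\dots,\mu_{t-1}$.
Since $e^{-x}\le1-x/2$ on $[0,1]$, the products over $t$ of $\exp(Pg(h^{(t)},\cdot)/8-g(h^{(t)},\mu_t)/4)$ form a supermartingale.
By convexity and Markov's inequality, with probability at least $1-\delta$,
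\[
T\,Pg(h^\circ,\cdot)\le\sum_tPg(h^{(t)},\cdot)\le2\sum_tg(h^{(t)},\mu_t)+8\ln(1/\delta).
\]
Finally, $\ell(h^\circ,\cdot)-\ell(h^*,\cdot)$ has a non-negative mean because $h^*$ is optimal.
Its $L^1(P)$ norm is therefore at most twice the mean of its positive part, hence at most $2Pg(h^\circ,\cdot)$.
\end{proof}

\paragraph{Step 3: Select a chain.}

\begin{lemma}\label{lem:select}
Fix finite lists $\Hcal_0,\dots,\Hcal_I$, weights $\lambda_i\in(0,1/8]$ and levels $\delta_i\in(0,1)$.
Fix also a chain $(h_i^\circ)$ with increments $\Delta_i^\circ$, and set $|\Hcal_{I+1}|=1$.
With probability at least $1-2\sum_i\delta_i$, the estimator defined by \eqref{eq:objective} satisfies
\[
R(\hat h)\le R(h_0^\circ)+\sum_{i=0}^I\left[4\lambda_iP(\Delta_i^\circ)^2+\frac{\ln(|\Hcal_i||\Hcal_{i+1}|)+2\ln(1/\delta_i)}{\lambda_in'}\right].
\]
\end{lemma}

\begin{proof}
We have $|\lambda_i\Delta_i|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$.
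Hence $Pe^{-\lambda_i\Delta_i-\lambda_i^2\Delta_i^2}\le e^{-\lambda_iP\Delta_i}$.
By Markov's inequality and a union bound, with probability at least $1-\delta_i$, all pairs $(h_i,h_{i+1})$ satisfy
\[
P\Delta_i\le\hat P(\Delta_i+\lambda_i\Delta_i^2)+\frac{\ln(|\Hcal_i||\Hcal_{i+1}|/\delta_i)}{\lambda_in'}.
\]
Next, let $Y_i=\Delta_i^\circ+\lambda_i(\Delta_i^\circ)^2$, so that $|Y_i|\le\frac32|\Delta_i^\circ|$ and $|\lambda_iY_i|\le1$.
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, with probability at least $1-\delta_i$,
\[
\hat PY_i\le PY_i+\lambda_iPY_i^2+\frac{\ln(1/\delta_i)}{\lambda_in'}\le P\Delta_i^\circ+4\lambda_iP(\Delta_i^\circ)^2+\frac{\ln(1/\delta_i)}{\lambda_in'}.
\]
As $\sum_i\Delta_i=\ell(h_0,\cdot)$, the objective \eqref{eq:objective} equals $\sum_i\hat P(\Delta_i+\lambda_i\Delta_i^2)$.
Its minimum is at most $\sum_i\hat PY_i$, and summing both displays over $i$ proves the claim.
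\end{proof}

\paragraph{Step 4: Combine the previous steps.}
We may assume $\rho\le1/8$, since the excess risk is at most $4$.
Set $\delta_i=2^{-i}\delta/6$ and $\Lambda=1+\ln(1/\delta)/(kd)$, so that $\ln(1/\delta_i)\le(i+2)\Lambda kd$.
Recall that $\rho_i\le2$.
With probability at least $1-\delta/3$, Lemma~\ref{lem:list} provides $h_i^\circ\in\Hcal_i$ such that
\[
P\big|\ell(h_i^\circ,\cdot)-\ell(h^*,\cdot)\big|\le C(i+2)\Lambda\rho_i\qquad\text{for all }i\le I.
\]
Then $R(h_0^\circ)-R(h^*)\le C\Lambda\rho$ and $P(\Delta_i^\circ)^2\le4P|\Delta_i^\circ|\le C(i+2)\Lambda\rho_i$.
The last bound also holds for $i=I$, because $\rho_I\ge1$.
Moreover,
\[
\ln|\Hcal_i|\le\frac{5kd\ln(k+1)}{\rho_i^2}=5n\rho\,4^{-i},\qquad\ln(1/\delta_i)\le6(i+2)\Lambda n\rho\,4^{-i}.
\]
We apply Lemma~\ref{lem:select} conditionally on the first half of the sample.
Its $i$-th term is at most $C(i+2)2^{-i/2}\Lambda\rho$, and these terms sum to at most $C\Lambda\rho$.
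Integrating the tail gives the bound in expectation. \qed

\subsection{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Here $\tilde O$ hides factors $C_{k,d}(\ln n)^C$. We may assume that $n$ is large.

\paragraph{Step 1: Guess the coarse levels.}
For $T\le n/2$, let $J_0=\lfloor\log_2(T)/d\rfloor$.
Level $J_0$ of the tree has at most $3^dT$ nodes.
We modify the online algorithm so that it outputs a mixture of the measures of these nodes, with fixed weights that are multiples of $n^{-2}$.
The list now ranges over all words and all choices of weights for the $k$ copies, so its log-cardinality is $\tilde O(T)$.

Move the mass of $\nu_j^*$ to the nearest leaves, and consider the masses of the subtrees rooted at level $J_0$.
Some admissible weight vector is within $3^d/n$ of them in $\ell^1$.
Potentials are $4$-Lipschitz and bounded by $4$, so these two roundings cost $\tilde O(1/n)$ per round.
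With these weights, we only need to sum \eqref{eq:level} over $l>J_0$.
The regret against $\nu_j^*$ is thus $\tilde O(T^{-1/d}(1/\lambda+\lambda\tau)+\tau/n)$.

The weights depend only on $h^*$, so the proof of Lemma~\ref{lem:list} applies.
With probability at least $1-n^{-2}$, it gives an $L^1$ error $\tilde O(T^{-a})$, where $a=\frac12+\frac1d<1$.

\paragraph{Step 2: Retune the chain.}
Take $T_0=\lfloor n^{1/(1+a)}\rfloor$ and $T_i=\lceil2^{-i}T_0\rceil$, down to $T_I=1$.
Set $\lambda_i=(T_i/T_0)^{(1+a)/2}/8$ and $\delta_i=n^{-2}$.
The $i$-th term of Lemma~\ref{lem:select} is
\[
\tilde O\Big(\lambda_iT_i^{-a}+\frac{T_i}{\lambda_in}\Big)=\tilde O\Big(\big(T_0^{-a}+T_0/n\big)(T_i/T_0)^{(1-a)/2}\Big).
\]
There are $O(\ln n)$ terms, and the failure events contribute $\tilde O(n^{-2})$ to the expectation.
The expected excess risk is therefore $\tilde O(n^{-a/(1+a)})$, and $\frac a{1+a}=\frac13+\frac4{9d+6}$. \qed

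\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{Parameters.}
Let $m=\lceil59/\varepsilon\rceil$, so that $d\ge6m+302$.
Let $q$ be the smallest power of two with $q\ge\max(q_0,n^{1/m})$, where $q_0$ is a sufficiently large constant depending only on $m$.
Let $r$ be the smallest integer with $q^r\ge q^{72}(n/(kd))^{2/3}$, so that $r\le m+72$.
Let $L$ be the largest integer with $16L2^L\le d/2$, and put $D=2^L$.
Then $1\le L\le m\log_2q$ and $D\ge d/(64(L+1))\ge d/q$.
We also set
\[
M=3q^{r+1},\qquad G=\frac2{\sqrt{\pi M}},\qquad\zeta=q^6M^{-1/4}\le q^{-12},\qquad p=Gq^{-9}.
\]
We work in a ball of radius $q^5$ and rescale at the end.
Inner products are written $x\cdot y$.

\paragraph{Step 1: Store $D$ bits at one site.}
Choose a map $e$ from $\{\pm1\}^{D/2}$ to the unit sphere of $\R^{8D}$ such that the images of distinct points have inner product at most $1/2$.
Normalised random sign vectors have this property with positive probability, by Hoeffding's inequality and $2^De^{-D}<1$.

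Let $s=(s_{l,j})$ be an array of signs, with rows $l\in\{1,\dots,L\}$ and columns $j\in\{0,1\}^L$.
We partition it into $2L$ blocks $s^{l,a}=(s_{l,j})_{j:j_l=a}$, where $a\in\{0,1\}$.
Let $E$ be the orthogonal sum of one copy of $\R^{8D}$ for each block and of a line with unit vector $e_0$.
Write $e_{l,a}(s)$ for the vector $e(s^{l,a})$ in the corresponding copy.
For $\alpha\in\{\pm1\}$, define
\[
\beta_j(s)=\prod_ls_{l,j},\qquad U_j(s)=\sum_le_{l,j_l}(s),\qquad x(s,\alpha)=100\sum_{l,a}e_{l,a}(s)+\alpha e_0.
\]
Note that $U_j(s)$ determines $\beta_j(s)$.
Let $\Xcal$ be the set of all points $x(s,\alpha)$. They all have the same norm.

A random \emph{type} $t$ equals $0$ with probability $1/2$.
Otherwise, it is a uniform pair $(j,\tau)\in\{0,1\}^L\times\{\pm1\}$.
Any expression multiplied by $\tau$ is understood to vanish when $t=0$.
Let $\mu_t$ be the law, for uniform $(s,\alpha)$, of
\[
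y_0(s,\alpha)=2\alpha e_0,\qquad y_{(j,\tau)}(s,\alpha)=400\,U_j(s)+2\tau\beta_j(s)e_0.
\]
For large $q_0$, these points and $\Xcal$ lie in the ball of radius $q$.
Put $f_t(x)=\dist(x,\supp\mu_t)^2$.
For $b\in\{\pm1\}^D$, let $\nu_b$ be uniform on the points $x(s,\alpha)$ such that $\alpha\beta_j(s)=b_j$ for all $j$.

\begin{lemma}\label{lem:local}
There are constants $\kappa_t\in[0,4q^2]$, with mean $F=\E_t\kappa_t$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\E_tf_t(x)\ge F+\frac12\dist(x,\Xcal)^2$ for all $x\in E$;
\item $f_t(x(s,\alpha))=\kappa_t-4\tau\alpha\beta_j(s)$;
\item $\W(\nu,\mu_0)\ge\kappa_0+4|\E_\nu\alpha|$ for every law $\nu$ on $\Xcal$;
\item under $\nu_b$, the sign $\alpha$ is uniform and each $U_j(s)$ has the same law as for uniform $s$; moreover, $\W(\nu_b,\mu_t)\le\kappa_t-4\tau b_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square gives $\|x(s,\alpha)-y_t(s,\alpha)\|^2=\kappa_t-4\tau\alpha\beta_j(s)$ for a constant $\kappa_t$.
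Averaging over $\alpha$ shows that $\kappa_t\in[0,4q^2]$.

Fix $x\in E$. Let $x(s,\alpha)$ be a nearest point of $\Xcal$, at distance $\Delta$, and write $y_t=y_t(s,\alpha)$.
Each block is used by $y_t$ with probability $1/4$, so $\E_ty_t=x(s,\alpha)$.
It follows that $\E_t\|x-y_t\|^2=F+\Delta^2$.

The points of $\supp\mu_t$ have equal norms.
Each block of $s$ maximises the corresponding inner product with $x$, and $\alpha\,x\cdot e_0=|x\cdot e_0|\le1+\Delta$.
Hence $f_0(x)=\|x-y_0\|^2$, and $f_t(x)\ge\|x-y_t\|^2-8(1+\Delta)$ for all $t$.
This proves (a) when $\Delta>20$.

Suppose now that $\Delta\le20$ and $t\ne0$.
Any other point of $\supp\mu_t$ differs from $y_t$ in some block.
This lowers its inner product with $x$ by at least $400(50-2\Delta)\ge4000$, while the coordinate $e_0$ raises it by at most $84$.
Thus $f_t(x)=\|x-y_t\|^2$, which proves (b) and the remaining case of (a).

For (c), any coupling mismatches the signs along $e_0$ with probability at least $|\E_\nu\alpha|/2$, and a mismatch costs an additional $8$.

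For (d), the sign $\alpha$ is uniform under $\nu_b$.
Given $\alpha$, the columns of $s$ are independent and uniform subject to their products.
The vector $U_j(s)$ omits at least one entry of every column $j'\ne j$, and column $j$ is uniform once $\alpha$ is averaged out.
The entries used by $U_j(s)$ are therefore jointly uniform.
Thus $x(s,\alpha)\mapsto y_t(s,\alpha)$ transports $\nu_b$ to $\mu_t$, at the stated cost.
\end{proof}

\paragraph{Step 2: Reward commitment.}
Enumerate $\F_q=\{\theta_1,\dots,\theta_q\}$, and let $V=\{1,2,3\}\times\F_q\times\F_q^r$ be the set of $M$ \emph{sites}.
A site $(c,\theta_i,v)$ is called odd or even according to $i$.
Choose $\psi:V\to\R^{r+3}\oplus\R^{r+3}$ sending odd sites to the first summand and even sites to the second, with all norms equal to $q^3$ and all pairwise distances at least $8q$.
To do so, take distinct points of $8q\cdot\{1,\dots,q\}^{r+2}$ and lift them to the sphere with one more coordinate.
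We view $\psi$ as taking values in $E^\perp$, the orthogonal complement of $E$ in $\R^d$.

For independent types $\tb=(t_z)_{z\in V}$, define the \emph{base measure}, its \emph{baseline}, and the \emph{gain} of a centre $\nu$ by
\[
\mu_\tb=\frac1M\sum_z\delta_{\psi(z)}\otimes\mu_{t_z},\qquad
\kappa(\tb)=\frac1M\sum_z\kappa_{t_z},\qquad
\gamma(\nu)=\E_\tb\big(\kappa(\tb)-\W(\nu,\mu_\tb)\big)_+.
\]
For a sign array $b=(b_{z,j})$, let $\bar\nu_b=\frac1M\sum_z\delta_{\psi(z)}\otimes\nu_{b_z}$.
By Lemma~\ref{lem:local}(d), $\W(\bar\nu_{\pm b},\mu_\tb)\le\kappa(\tb)\mp\frac4M\sum_z\tau_zb_{z,j_z}$.
The last term has variance $8/M$, so (T3) yields
\begin{equation}\label{eq:planted}
\E_\tb\Big[\min_\pm\W(\bar\nu_{\pm b},\mu_\tb)-\kappa(\tb)\Big]\le-2G+\frac{12}M\le-G(2-\zeta).
\end{equation}

Call $\nu'$ \emph{regular} if $\nu'=\frac1M\sum_z\delta_{\psi(z)}\otimes\nu'_z$ for probability measures $\nu'_z$ on $\Xcal$.
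For such a measure, put $A_z=\E_{\nu'_z}\alpha$ and $B_{z,j}=\E_{\nu'_z}[\alpha\beta_j(s)]$.
We write $\av{\cdot}$ for the average over $z$ and $j$, and $\av{\cdot}_j$ for the average over $z$ with $j$ fixed.

\begin{lemma}\label{lem:rigid}
If $\gamma(\nu)\ge G/2$, there is a regular $\nu'$ such that
\[
W_2(\nu,\nu')\le\zeta,\qquad\av{|A|}\le\zeta,\qquad\gamma(\nu)\le G\Big(1+\zeta-\frac12\av{1-|B|}\Big).
\]
In particular, $\gamma(\nu)\le G(1+\zeta)$ for every $\nu$.
\end{lemma}

\begin{proof}
\emph{Separating the sites.}
Let $(X,Y)\sim\nu$, with $X\in E^\perp$ and $Y\in E$.
Couple $X$ optimally with $\psi(Z)$, where $Z$ is uniform on $V$.
Let $Y'$ be the projection of $Y$ onto the ball of radius $q$, let $\tilde\nu_z$ be its law given $Z=z$, and put $\omega=\E\|X-\psi(Z)\|^2+\E\|Y-Y'\|^2$.
We claim that, for all $\tb$,
\begin{equation}\label{eq:separate}
\W(\nu,\mu_\tb)\ge\frac\omega2+\frac1M\sum_z\W(\tilde\nu_z,\mu_{t_z}).
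\end{equation}
Glue to these variables an optimal coupling of $(X,Y)$ with $(\psi(Z''),Y'')\sim\mu_\tb$.
Let $a=\E\|X-\psi(Z)\|^2$ and $a''=\E\|X-\psi(Z'')\|^2$, so that $a\le a''$.
Then $64q^2\,\PP(Z\ne Z'')\le4a''$, whence $a''\ge a/2+8q^2\,\PP(Z\ne Z'')$.
Also, $\|Y-Y''\|^2\ge\|Y-Y'\|^2+\|Y'-Y''\|^2$.
On the event $\{Z\ne Z''\}$, the variables $Z$ and $Z''$ have the same law.
We can therefore rematch $Y'$ and $Y''$ within each site on this event, at a cost of at most $4q^2$ per unit mass.
This proves \eqref{eq:separate}.

\emph{Bounding the mean.}
Define
\[
\eta=\frac\omega2+\frac1M\sum_z\E_t\W(\tilde\nu_z,\mu_t)-F,\qquad
\xi_z=\kappa_{t_z}-\W(\tilde\nu_z,\mu_{t_z}),\qquad
S=\frac1M\sum_z(\xi_z-\E\xi_z).
\]
Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:eta}
\omega+\frac1M\sum_z\int\dist(x,\Xcal)^2\,d\tilde\nu_z(x)\le2\eta.
\end{equation}
We have $|\xi_z|\le4q^2$, and $\gamma(\nu)\le\E(S-\eta)_+$ by \eqref{eq:separate}.
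Since $4\eta(S-\eta)_+\le S^2$, we get $2\eta G\le\Var S\le16q^4/M$.
Hence $\eta\le8q^4M^{-1/2}$.

\emph{Rounding.}
Let $\nu'_z$ be the image of $\tilde\nu_z$ under a nearest-point map onto $\Xcal$.
By \eqref{eq:eta}, $W_2(\nu,\nu')\le2\sqrt\eta\le\zeta$.
Put $\chi=16q^3M^{-1/4}$, so that $\eta\le\chi\le\zeta$.
Squared distances are $4q$-Lipschitz on the ball of radius $q$, so
\[
\frac1M\sum_z\max_t\big|\W(\tilde\nu_z,\mu_t)-\W(\nu'_z,\mu_t)\big|\le4q\sqrt{2\eta}\le\chi.
\]
By Lemma~\ref{lem:local}(b) and (c), we can write $\W(\nu'_z,\mu_t)=\kappa_t-4\tau B_{z,j}+\Gamma_{z,t}$, with $\Gamma_{z,t}\ge0$ and $\Gamma_{z,0}\ge4|A_z|$.
The average of $\E_t\Gamma_{z,t}$ over $z$ is at most $\eta+\chi\le2\chi$.
It follows that $\av{|A|}\le\chi$ and $\frac1M\sum_z\E|\xi_z-4\tau_zB_{z,j_z}|\le3\chi$.

\emph{Bounding the variance.}
The last estimate implies
\[
\Var S\le\frac1{M^2}\sum_z\E\xi_z^2\le\frac{8\av{B^2}+3\chi(4q^2+4)}M\le\frac8M\big(\av{|B|}+3q^2\chi\big).
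\]
By (T3) and $\sqrt x\le(1+x)/2$,
\[
\gamma(\nu)\le\E S_+\le G\,\frac{1+\av{|B|}+3q^2\chi}2+\frac{24q^2}M\le G\Big(1+\zeta-\frac12\av{1-|B|}\Big).\qedhere
\]
\end{proof}

\paragraph{Step 3: Test parities by transport.}
Fix $u\in\F_q^r$, a column $j$, and $w\in\{\pm1\}^3$.
The set $V$ is partitioned into \emph{lines} $(z_1,\dots,z_q)$, where $z_i=(c,\theta_i,v+\theta_iu)$.
They are indexed by $c\in\{1,2,3\}$ and $v\in\F_q^r$.

Each line has \emph{links} $i=0,\dots,q$, located at $p_i=\psi(z_i)+\psi(z_{i+1})$, with the convention $\psi(z_0)=\psi(z_{q+1})=0$.
Odd links \emph{read} the bit $\alpha$, and even links read the bit $\beta_j(s)$.
For $\sigma\in\{\pm1\}$, the \emph{node} $(i,\sigma)$ is the following probability measure.
For odd $i$, it is $\delta_{p_i}\otimes\delta_{\sigma e_0}$.
For even $i$, it is the product of $\delta_{p_i}$ and the law of $U_j(s)$, for uniform $s$ conditioned on $\beta_j(s)=\sigma$.

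The \emph{test} $\mu_{u,j,w}$ gives weight $1/(2M)$ to each of the nodes
\[
(0,+1),\qquad(i,\pm1)\ \text{ for }1\le i<q,\qquad(q,-w_c)
\]
of each line.
Its baseline is $\kappa'=\int\dist(y,\psi(V)\times\Xcal)^2\,d\mu_{u,j,w}(y)$.

\begin{lemma}\label{lem:test}
(a) If $\prod_ib_{z_i,j}=w_c$ on every line, then $\W(\bar\nu_b,\mu_{u,j,w})=\kappa'$.

(b) Every regular $\nu'$ has a \emph{vote} $\hat w_{u,j}\in\{\pm1\}^3$ such that, for all $w$,
\[
\W(\nu',\mu_{u,j,w})-\kappa'\ge\Big(\frac{\one[w\ne\hat w_{u,j}]}{3q}-2\av{|A|}-4\av{1-|B|}_j\Big)_+.
\]
\end{lemma}

\begin{proof}
Let $y$ be in the support of a node $(i,\sigma)$.
Call a point $(\psi(z),x(s,\alpha))$ \emph{tight} for $y$ if it is a nearest point of $\psi(V)\times\Xcal$.
All these points have the same norm, so the tight ones maximise the inner product with $y$.
This happens exactly when $z$ is an endpoint of the link and, in addition, $\alpha=\sigma$ (for odd $i$) or $U_j(s)$ is the $E$-component of $y$ (for even $i$).
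In both cases, the bit read by the link equals $\sigma$.
Every other point loses at least $2$ in inner product, hence at least $4$ in squared distance.

At the site $z_i$, call the bits read by links $i-1$ and $i$ the \emph{left} and \emph{right} bits.
Their product is $\alpha\beta_j(s)$.
Given a sign array $b$, define $\sigma_1=1$ and $\sigma_{i+1}=\sigma_ib_{z_i,j}$ on each line.

(a) At $z_i$, half of the mass has left bit $\sigma_i$, and we send it to the node $(i-1,\sigma_i)$.
The other half has right bit $-\sigma_{i+1}$, and we send it to $(i,-\sigma_{i+1})$.
Since $\sigma_{q+1}=w_c$, every node of the test is used exactly once.
By Lemma~\ref{lem:local}(d), the conditional laws agree, so this transport can be made entirely of tight pairs.

(b) Let $b_{z,j}$ be the sign of $B_{z,j}$, with ties broken arbitrarily.
For a point at $z_i$, let $\Phi$ be $\sigma_i$ times its left bit.
On the node $(i,\sigma)$, let $\Psi=\sigma_{i+1}\sigma$.
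These two signs agree on every tight pair such that $\alpha\beta_j(s)=b_{z,j}$.
Under any coupling, we thus have
\[
\E\Psi-\E\Phi\le2\,\PP(\text{not tight})+\av{1-|B|}_j.
\]
The interior nodes cancel in $\E\Psi$.
Therefore $\E\Psi=H/M$, where $H$ is the number of lines with $\prod_ib_{z_i,j}\ne w_c$.
Moreover, $|\E_{\nu'_z}\beta_j(s)|\le|A_z|+1-|B_{z,j}|$, so $|\E\Phi|\le\av{|A|}+\av{1-|B|}_j$.
For an optimal coupling, we obtain
\[
\W(\nu',\mu_{u,j,w})-\kappa'\ge4\,\PP(\text{not tight})\ge\frac{2H}M-2\av{|A|}-4\av{1-|B|}_j.
\]
Let the $c$-th entry of $\hat w_{u,j}$ be a majority value of $\prod_ib_{z_i,j}$ over the $q^r$ lines with first coordinate $c$.
If $w\ne\hat w_{u,j}$, then $H\ge q^r/2=M/(6q)$.
\end{proof}

\paragraph{Step 4: Encode arbitrary answers.}

\begin{lemma}\label{lem:code}
There is a set $\Ucal\subset\F_q^r$ of size $N\ge M/(3q^2)$ with the following property.
For every $w:\Ucal\to\{\pm1\}$, some $b:\F_q\times\F_q^r\to\{\pm1\}$ satisfies $\prod_{\theta\in\F_q}b(\theta,v+\theta u)=w(u)$ for all $u\in\Ucal$ and $v\in\F_q^r$.
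\end{lemma}

\begin{proof}
The monomials of total degree at most $q-1$ are linearly independent as functions on $\F_q^r$.
Their number is $N=\binom{q-1+r}r\ge q^r/r!\ge q^{r-1}$.
Hence there is a set $\Ucal$ of size $N$ on which their linear combinations take arbitrary values.

Let $\phi:\F_q\to\{\pm1\}$ be a non-trivial additive character.
Choose $Q$ of degree at most $q-1$ with $\phi(Q(u))=w(u)$ on $\Ucal$.
Let $\tilde Q$ be the homogeneous polynomial of degree $q-1$ with $\tilde Q(1,\cdot)=Q$.
The polynomial $\theta\mapsto\tilde Q(\theta,v+\theta u)$ has degree at most $q-1$, and its coefficient of $\theta^{q-1}$ is $Q(u)$.
In $\F_q$, the sum $\sum_\theta\theta^i$ is $0$ for $0\le i<q-1$ and $1$ for $i=q-1$.
Thus $b=\phi\circ\tilde Q$ has the required property.
\end{proof}

\paragraph{Step 5: Define the hard populations.}
Let $K=\lfloor k/2\rfloor$.
In $m$ further coordinates, choose distinct points $o_0,\dots,o_K$ of $20q^3\cdot\{1,\dots,q\}^m$.
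Draw independent uniform symbols $w_{g,u,j}\in\{\pm1\}^3$ for $1\le g\le K$, $u\in\Ucal$ and $j\in\{0,1\}^L$.

The population $P_w$ is the uniform mixture of $\lceil k/2\rceil$ groups.
With probability $1-p$, group $g\ge1$ produces a random base measure.
With probability $p$, it produces the test $\mu_{u,j,w_{g,u,j}}$ for a uniform pair $(u,j)$.
In both cases, the measure is translated by $o_g$.
If $k$ is odd, there is also a group $0$, which always produces $\delta_{o_0}$ and has baseline $0$.

The construction uses $m+2(r+3)+16LD+1\le3m+151+d/2\le d$ coordinates.
The measures of group $g$ are supported within $2q^3$ of $o_g$, and all supports lie in the ball of radius $q^5$.
All baselines lie in $[0,16q^6]$.
Let $R_g(h)$ be the expectation, within group $g$, of the loss minus the baseline.

By Lemmas~\ref{lem:code} and~\ref{lem:test}(a), each group $g\ge1$ has an array $b$ for which $\bar\nu_b$ attains the baseline on all its tests.
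Let $h^\circ$ consist of the translates of $\bar\nu_b$ and $\bar\nu_{-b}$ for each such group, together with $\delta_{o_0}$ if $k$ is odd.
By \eqref{eq:planted},
\begin{equation}\label{eq:benchmark}
R_g(h^\circ)\le-(1-p)G(2-\zeta)\quad\text{for }g\ge1,\qquad R_0(h^\circ)=0.
\end{equation}

\paragraph{Step 6: Bound the risk of any codebook.}
Fix a codebook $h$.
A centre $\nu$ is \emph{attached} to group $g$ if $W_2(\nu,\delta_{o_g})<10q^3$.
Each centre is attached to at most one group, and we let $k_g$ count the centres attached to $g$.
An unattached centre costs at least $64q^6$ on every measure of the group, which exceeds the baseline by more than $1$.

Fix $g\ge1$ and translate $o_g$ to the origin.
Call an attached centre \emph{good} if $\gamma(\nu)\ge G(1-q^{-2})$.
Lemma~\ref{lem:rigid} associates with it a regular $\nu'$ such that $\av{1-|B|}\le4q^{-2}$.
We assign to $\nu$ the votes of $\nu'$.
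For every test $\mu$, the triangle inequality gives $\W(\nu,\mu)\ge\W(\nu',\mu)-8q^3\zeta$.

Let $\varphi_g$ be the fraction of pairs $(u,j)$ for which $w_{g,u,j}$ differs from the votes of all good centres attached to $g$.
We claim that
\begin{equation}\label{eq:group}
R_g(h)\ge-(1-p)G(1+\zeta)k_g+p\Big(\frac{\varphi_g\,\one[k_g\le4]}{3q}-\frac{70}{q^2}\Big).
\end{equation}
The base measures contribute at least $-(1-p)\sum_\nu\gamma(\nu)$, where the sum runs over the attached centres and each gain is at most $G(1+\zeta)$.
We distinguish three cases.
\begin{itemize}
\item If some attached centre is not good, the base contribution exceeds the first term of \eqref{eq:group} by at least $Gq^{-2}/2=pq^7/2$.
The tests contribute at least $-16q^6p$, and $q^7/2-16q^6\ge1$.
\item If all attached centres are good and $k_g>4$, the tests contribute at least $-8q^3\zeta p$ by Lemma~\ref{lem:test}(b).
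\item If all attached centres are good and $k_g\le4$, we add the error terms of Lemma~\ref{lem:test}(b) over these centres and average over $(u,j)$.
The tests then contribute at least $p\,(\varphi_g/(3q)-64q^{-2}-8\zeta-8q^3\zeta)$.
\end{itemize}
As $\zeta\le q^{-12}$, \eqref{eq:group} holds in each case.

If $k$ is odd, we also have $R_0(h)\ge(1-p)G(1+\zeta)(1-k_0)$.
Indeed, $R_0(h)$ is non-negative, and it is at least $64q^6$ when $k_0=0$.
We now sum over the groups, use $\sum_gk_g\le k$, and subtract \eqref{eq:benchmark}.
Since $3G\zeta\le pq^{-2}$, this gives
\begin{equation}\label{eq:excess}
\lceil k/2\rceil\,\big(R(h)-R(h^\circ)\big)\ge p\Big(\frac1{3q}\sum_{g=1}^K\varphi_g\,\one[k_g\le4]-\frac{71K}{q^2}\Big).
\end{equation}

\paragraph{Step 7: Average over the hidden symbols.}
Let $h=\hat h$ be the output of any estimator.
By conditioning on its internal randomness, we may assume that it is deterministic.
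The expected number of tests in the sample is at most $np$.
Using $M^{3/2}\ge q^{108}n/(kd)$, $K\ge k/3$, $N\ge M/(3q^2)$ and $D\ge d/q$, we find that $np\le KND/5$.

Condition on the sample and on the indices $(g,u,j)$ of its tests.
The codebook and its votes are then fixed, while the unobserved symbols remain uniform on eight values.
When $k_g\le4$, each unobserved symbol of group $g$ differs from all the votes with probability at least $1/2$.
At most $k/5\le3K/5$ groups have $k_g>4$.
Consequently,
\[
\E\sum_{g=1}^K\varphi_g\,\one[k_g\le4]\ge\frac12\Big(\frac{2K}5-\frac{np}{ND}\Big)\ge\frac K{10}.
\]
We have $\lceil k/2\rceil\le2K$ and $R(h^*)\le R(h^\circ)$.
By \eqref{eq:excess}, the expected excess risk, averaged over $w$, is at least
\[
\frac p2\Big(\frac1{30q}-\frac{71}{q^2}\Big)\ge pq^{-2}\ge q^{-11}M^{-1/2}.
\]
The same bound holds for at least one value of $w$.

Rescaling to the unit ball multiplies all risks by $q^{-10}$.
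Finally, $M\le q^{76}(n/(kd))^{2/3}$ and $q\le2q_0n^{1/m}$, so
\[
\Ecal(n,k,d)\ge q^{-59}\Big(\frac{kd}n\Big)^{1/3}\ge(2q_0)^{-59}\,n^{-\varepsilon}\Big(\frac{kd}n\Big)^{1/3}.
\]
As $q_0$ depends only on $\varepsilon$, this proves the theorem. \qed

\end{document}
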